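\documentclass[oneside,reqno,11pt,a4paper]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pk}[1]{\mathbb{P}^{#1}}
\newcommand{\cB}{\overline{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title[A locality threshold for agglomeration]{A sharp locality threshold for shape-regular agglomeration hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Multigrid theory on agglomerated polytopal meshes usually assumes that the agglomerates remain shape regular on all levels. We determine how nonlocal an algorithm must be to achieve this. We consider nested hierarchies computed from spatially independent random data, with geometrically growing cell sizes and no preferred position for the interfaces. The algorithm is local of order $s$ if data more than $t$ cell diameters away alter the mesh near a point with probability $O(t^{-s})$. For $s>1$ and in every dimension $d\ge2$, we prove that the scaled surface-to-volume ratio of the agglomerates grows exponentially with the level, outside a vanishing fraction of the volume. For every $s<1$ we construct an algorithm of order $s$ that agglomerates the Cartesian mesh into boxes of bounded aspect ratio. For $s>1$ two solvers then lose their uniformity with high probability: the discontinuous Galerkin V-cycle with a fixed number of Richardson steps, and the hybrid high-order cycle with face-star smoothing on the agglomerated levels. The latter is proved in two dimensions, for sufficiently strong coarsening and faces with boundedly many components.
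\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Hybrid high-order (HHO), discontinuous Galerkin (DG) and virtual element methods accept general polytopes as cells. A multigrid hierarchy for them can therefore be obtained from a single fine mesh, by merging neighbouring cells level after level. Solvers of this kind have been analysed for DG methods in \cite{AHHSV,AP} and for virtual elements in \cite{ABBV}. For HHO methods, Badia and Manyer \cite{BM} went beyond the simplicial theory of \cite{DDKMR} by placing the face spaces of Yemm \cite{Yemm} on the non-planar interfaces between agglomerates. They later used such hierarchies to precondition conforming elements \cite{BM2}.

These results are conditional on the hierarchy. In \cite{BM,BM2}, every agglomerate must be star-shaped with respect to a ball of comparable size. Weaker mesh conditions exist \cite{CDG,DY}, but any condition that yields a uniform trace inequality bounds the ratio $h|\partial T|/|T|$ of a cell $T$ of diameter $h$. Which algorithms keep this ratio bounded is a separate question, and \cite{BM} lists the choice of agglomeration strategy as open. Graph partitioners \cite{KK}, neural networks \cite{AFMMS} and R-trees \cite{FCH} have been compared experimentally. The most convenient rules in a parallel code are the local ones, such as aggregation around a maximal independent set \cite{BDO}, where each decision uses only the nearby part of the previous level.

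We show that no local rule can succeed, however carefully it is designed, unless its interfaces have preferred positions in space. We model the input as a family of independent random variables, for instance a random numbering of Cartesian cells or random displacements of their nodes. Locality is measured by an exponent $s$: changing the input more than $t$ cell diameters away changes the mesh near a point with probability $O(t^{-s})$. A rule with a bounded number of communication rounds per level is local of every order.

Our main result is that the critical exponent is $s=1$, in every dimension $d\ge2$. Suppose that cell sizes grow geometrically and that every point has a fixed chance of lying well inside a cell. If $s>1$, Theorem~\ref{th:main} shows that $h|\partial T|/|T|$ is at least a positive power of the ratio of $h$ to the fine mesh size, outside a vanishing fraction of the volume. In this sense the interfaces are fractal. For each $s<1$, Theorem~\ref{th:sharp} gives a translation-equivariant algorithm of order $s$ whose agglomerates are boxes of bounded aspect ratio. The value $1$ has a simple meaning. In a regular hierarchy, a fraction $1/t$ of the cells touch an interface of the level that is $t$ times coarser, and these cells have to be aligned along the whole of that interface.

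The roughness affects the solvers as well as their analysis. For $s>1$, Theorem~\ref{th:dg} shows that the condition number of the DG V-cycle with a fixed number of Richardson steps grows exponentially with the number of levels. Theorem~\ref{th:hho} shows that the HHO cycle of \cite{BM} with face-star smoothing does not contract uniformly on the agglomerated levels, whatever the prolongation. It is restricted to $d=2$, sufficiently strong coarsening and faces with boundedly many components. All the exponents obtained are small, so there is no conflict with the good behaviour reported in \cite{BM} for up to six levels.

That oscillation at many scales forces a large dimension is due to Bishop and Jones \cite{BJ} and, for random curves, to Aizenman and Burchard \cite{AB}. The closest earlier work is that of Basdevant, Blanc, Curien and Singh \cite{BBCS}. They combined the method of \cite{AB} with planar slicing to prove that the frontier in Aldous's Poissonian colouring \cite{Aldous} is fractal. We borrow both the recursive splitting of curves and the slicing. The criteria of \cite{AB,BBCS} require an exponentially small probability of meeting many separated sets, which polynomial locality does not provide. Two new steps take us down to the critical exponent. The first is a splitting whose natural measure has dimension almost one between any two scales. The second bounds the mass that all such measures, simultaneously, give to the points influenced from far away.

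Sect.~\ref{sec:setting} states the assumptions. Sect.~\ref{sec:arc} is deterministic and concerns one planar arc. Sect.~\ref{sec:skeleton} proves that arcs in the skeleton are rarely flat, and Sect.~\ref{sec:main} deduces Theorem~\ref{th:main}. Sect.~\ref{sec:sharp} contains the construction for $s<1$, and Sect.~\ref{sec:solvers} the lower bounds for the two solvers.

\section{Setting}\label{sec:setting}

Lengths are measured in units of the fine mesh size. The constants $c,C>0$, and those hidden in $\lesssim$, depend only on $d$ and on the parameters of Assumptions~\ref{ass:mesh} and \ref{ass:local}, unless stated otherwise. A claim made with probability $1-Ch^{-\gamma}$ is void for bounded $h$, so in its proof we take $h$ large. We write $|\cdot|$ for volume, area or length, as appropriate.

\subsection{Mesh hierarchy}

Let $d\ge2$ and let $\Omega$ be a polytopal domain or all of $\R^d$. A mesh is a locally finite family of disjoint bounded open polytopes, possibly disconnected, whose closures cover $\overline\Omega$. A hierarchy is a sequence of meshes $\T_0,\T_1,\dots,\T_L$, with $L\le\infty$, in which each cell of $\T_{\ell+1}$ is the interior of a union of closed cells of $\T_\ell$. Contrary to \cite{BM}, level $0$ is the finest. The skeletons $\Sigma_\ell\doteq\bigcup_{T\in\T_\ell}\partial T$ satisfy
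\begin{equation}\label{eq:nested}
  \Sigma_\ell\subset\Sigma_j\qquad\text{for }j\le\ell .
\end{equation}

The input is a family $\xi=(\xi_z)_{z\in\Z^d}$ of independent random variables. The variable $\xi_z$ holds the data attached to the unit cube at $z$, such as node positions, cell numbers and random bits. An \emph{algorithm} is a measurable map from $\xi$ to a hierarchy, the fine mesh included. It is \emph{equivariant} if $\Omega=\R^d$, the $\xi_z$ are identically distributed and the map commutes with integer translations. The probabilistic assumptions below are needed only in an open set $\Omega_0\subset\Omega$, so the treatment of the boundary is arbitrary.

\begin{assumption}[Sizes and positions]\label{ass:mesh}
There are $q_1\ge q_0>1$, $\varrho,\theta\in(0,1)$ and deterministic sizes $h_\ell$, with $h_0\ge1$, such that
\begin{subequations}
\begin{align}
  &q_0h_\ell\le h_{\ell+1}\le q_1h_\ell,\qquad \diam T\le h_\ell\quad\forall T\in\T_\ell, \label{eq:sizes}\\
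  &\Pr\big(\Sigma_\ell\cap B(x,\varrho h_\ell)=\emptyset\big)\ge\theta\qquad\forall x\in\Omega_0,\ \ell\ge1. \label{eq:position}
\end{align}
\end{subequations}
\end{assumption}

Its parameters are $h_0,q_0,q_1,\varrho,\theta$. Condition \eqref{eq:position} says that no point is predestined to be near an interface. It excludes sorting the fine cells into an octree with a fixed origin. For equivariant algorithms it follows from shape regularity; see Corollary~\ref{cor:star}.

\subsection{Locality}

Let $\xi^{x,r}$ be obtained from $\xi$ by replacing each $\xi_z$ with $|z-x|>r$ by an independent copy.

\begin{assumption}[Locality of order $s$]\label{ass:local}
There are $s>0$ and $C_0$ such that, for all $x\in\Omega_0$, $\ell\ge1$ and $t\ge1$,
\begin{equation}\label{eq:local}
  \Pr\Big(\Sigma_\ell(\xi)\cap B(x,h_\ell)\ne\Sigma_\ell(\xi^{x,th_\ell})\cap B(x,h_\ell)\Big)\le C_0t^{-s}.
\end{equation}
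\end{assumption}

Suppose that the fine mesh depends on the input with bounded range, and that level $\ell$ is built from the previous level and the input within distance $Rh_\ell$. Since $\sum_{j\le\ell}h_j\lesssim h_\ell$, the left-hand side of \eqref{eq:local} vanishes for large $t$, and the assumption holds for every $s$. The radius $R$ and the local computation are arbitrary. Remark~\ref{rem:bottom-up} gives an example of unbounded range, based on greedy independent sets.

\subsection{Roughness}

The \emph{roughness} of $T\in\T_\ell$ is
\begin{equation}\label{eq:roughness}
  \Lambda(T)\doteq h_\ell|\partial T|/|T| .
\end{equation}
The identity $d|T|=\int_{\partial T}(y-y_0)\cdot n$ gives $\Lambda(T)\ge d$. It also gives $\Lambda(T)\le d/\varrho'$ when $T$ is star-shaped with respect to a ball of radius $\varrho'h_\ell$. More generally, a trace inequality $\|v\|_{\partial T}^2\le C_{\rm tr}h_\ell^{-1}\|v\|_T^2$ for constant $v$ already implies $\Lambda(T)\le C_{\rm tr}$.

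\subsection{Notation}

Table~\ref{tab:notation} lists the symbols shared by several sections.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Symbol & Meaning & Symbol & Meaning\\
\midrule
$\T_\ell$, $\Sigma_\ell$, $h_\ell$ & mesh, skeleton, size & $P$, $r(P)$ & piece of an arc, its size\\
$\xi$, $\Pr$ & input, its law & $\mu$, $Y$ & law of the descent, its limit\\
$s$, $\delta$ & order of locality, $\min(s-1,1)$ & $P(\rho)$ & first piece of size $\le\rho$\\
$\Lambda(T)$ & roughness \eqref{eq:roughness} & $K$, $\alpha$, $N$ & branching, dimension, flatness\\
\bottomrule
\end{tabular}
\caption{Main symbols.}\label{tab:notation}
\end{table}

\section{Analysis of a single arc}\label{sec:arc}

An \emph{arc} is an oriented simple polygonal curve in a plane. We attach a probability measure to an arc, and show that the arc is long if it is seldom flat with respect to that measure.

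\subsection{Splitting and descent}

A \emph{piece} is an arc $P$ from $a$ to $a'$ that lies in $\cB(a,2r)$, where $r=r(P)\doteq|a-a'|$ is its \emph{size}. Fix an integer $K\ge8$ and set
\[
  \alpha\doteq1-\log7/\log K .
\]
Let $a_0=a$ and $a_K=a'$. For $0<\nu<K$, let $a_\nu$ be the first point of $P$ at distance $\nu r/K$ from $a$. If the subarc from $a_{\nu-1}$ to $a_\nu$ lies in $\cB(a_{\nu-1},2r/K)$, it is the $\nu$-th \emph{child} of $P$. Otherwise the child is this subarc truncated at its first point at distance $2r/K$ from $a_{\nu-1}$. The $K$ children are non-overlapping pieces with sizes in $[r/K,2r/K]$.

Start from a piece $P_0$ of size $r_0$ and repeatedly pass to a uniformly chosen child. We denote the law of this \emph{descent} by $\mu$ and its limit point by $Y$. For $0<\rho\le r_0$, let $P(\rho)$ be the first piece of the descent with size at most $\rho$. Its size exceeds $\rho/K$ and its diameter is at most $4\rho$.

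\begin{lemma}[Spreading]\label{lem:spread}
For all $0<\rho\le r_0$, all $\rho'>0$ and all points $y$,
\begin{equation}\label{eq:spread}
  \mu\big(Y\in\cB(y,\rho')\mid P(\rho)\big)\le K^2(\rho'/\rho)^\alpha .
\end{equation}
\end{lemma}
\begin{proof}
On the $\nu$-th child of a piece of size $r$, the distance to $a$ differs from $(\nu-1)r/K$ by at most $2r/K$. A closed ball of radius at most $r/K$ therefore meets at most seven children. Now let $r=r(P(\rho))>\rho/K$. The claim is trivial if $\rho'>r$. Otherwise let $n$ be the largest integer with $rK^{-n}\ge\rho'$. The observation applies to each of the next $n$ steps, so the probability is at most $(7/K)^n=K^{-\alpha n}\le(K^2\rho'/\rho)^\alpha$.
\end{proof}

\subsection{Growth of length}

Given $N\ge1$, we call $P(\rho)$ \emph{flat} if it lies in a closed strip of width $\rho/N$.

\begin{lemma}[Growth]\label{lem:growth}
There are $Q>1$ and $\kappa>0$, depending only on $K$ and $N$, with the following property. Let $\rho_i\doteq r_0Q^{-i}$ and $m\ge1$, and suppose that
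\[
  \mu\big(P(\rho_i)\text{ is flat}\big)\le1/8\qquad\text{for }m\le i\le2m .
\]
Then $P_0$ contains at least $Q^{2m}e^{\kappa m/2}/16$ non-overlapping subarcs of diameter at most $4\rho_{2m}$, none of which lies in a strip of width $\rho_{2m}/N$.
\end{lemma}
\begin{proof}
Let $\epsilon\doteq(4N)^{-2}$, choose $n$ with $K^{-n}\le1/(16N)$ and put $Q\doteq K^{n+1}$.

Suppose that all descendants $n$ generations below a piece $P$ of size $r$ have size at most $(1+\epsilon)rK^{-n}$. No truncation has then occurred, since it would give a descendant of size at least $2rK^{-n}$. These descendants thus cover $P$, and their endpoints form a polygon from $a$ to $a'$ of length at most $(1+\epsilon)r$. Its vertices lie in an ellipse with foci $a,a'$ and semi-minor axis at most $r\sqrt\epsilon$. Every point of $P$ is within $4rK^{-n}$ of a vertex. Hence $P$ lies in a strip of width $r/N$.

For a piece $P$ of generation $g$ define $G(P)\doteq K^gr(P)/r_0$. This quantity does not decrease along the descent. Write $G_i\doteq G(P(\rho_i))$, and note that $P(\rho_{i+1})$ is at least $n$ generations below $P(\rho_i)$. If $P(\rho_i)$ is not flat, the previous paragraph gives $G_{i+1}\ge(1+\epsilon)G_i$ with conditional probability at least $K^{-n}$. Define $\kappa$ by $e^{-\kappa}=1-K^{-n}\epsilon/(1+\epsilon)$, and let $S_i$ count the $i'<i$ for which $P(\rho_{i'})$ is not flat. Then $e^{\kappa S_i}/G_i$ is a supermartingale starting at $1$.

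By Markov's inequality, $G_{2m}\ge e^{\kappa S_{2m}}/8$ with probability at least $7/8$, and $S_{2m}\ge m/2$ with probability at least $3/4$. So, with probability at least $1/2$, the piece $P(\rho_{2m})$ is not flat and has $G\ge e^{\kappa m/2}/8$. Any one such piece is visited with probability $K^{-g}=r(P)/(r_0G(P))\le8Q^{-2m}e^{-\kappa m/2}$. Distinct values of $P(\rho_{2m})$ do not overlap, and the count follows.
\end{proof}

\section{Analysis of the skeleton}\label{sec:skeleton}

In this section and the next, Assumptions~\ref{ass:mesh} and \ref{ass:local} hold with $s>1$. We set $\delta\doteq\min(s-1,1)$ and fix $K$ so that $\alpha\ge1-\delta/4$.

Fix a plane $\Pi\subset\R^d$, identified with $\R^2$, a point $x_0\in\Pi$ and a length $r_0$. A \emph{root} is a piece in $\Pi$ of size $r_0$ that starts in $B(x_0,r_0)$. It lies in $B(x_0,3r_0)$. There are now two sources of randomness. We bound $\mu$-probabilities for all roots at once, outside an event of small $\Pr$-probability. An event is \emph{$r$-local at $z$} if it depends only on the $\xi_{z'}$ with $|z'-z|\le r$.

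\subsection{Sparse random sets}

The next proof uses the familiar renormalisation in which a region is defective when it contains two distant smaller defects; see for instance \cite{Gacs}.

\begin{lemma}[Sparse sets carry little mass]\label{lem:sparse}
Let $0<\rho\le r_0$ and $p>0$. Let $Z\subset\rho\Z^2$ be a random set such that each event $\{z\in Z\}$ is $20\rho$-local at $z$ and has probability at most $p$. Outside an event of probability at most $Cp^{1/2}\rho/r_0$, every root satisfies
\[
  \mu\big(\dist(Y,Z)\le\rho\big)\le Cp^{\alpha/10}.
\]
The constant depends only on $K$.
\end{lemma}
\begin{proof}
We may assume that $p$ is below an absolute constant. Set $p_i\doteq p^{(3/2)^i}$, $\sigma_0\doteq\rho$, $\sigma_{i+1}\doteq p_i^{-1/10}\sigma_i$ and $Z_0\doteq Z$. Let $Z_{i+1}$ consist of those $z\in\sigma_{i+1}\Z^2$ for which $\cB(z,6\sigma_{i+1})$ contains two points of $Z_i$ more than $40\sigma_i$ apart. By induction, $\{z\in Z_i\}$ is $20\sigma_i$-local at $z$ and has probability at most $p_i$. Indeed, the two points give independent events, and $C(\sigma_{i+1}/\sigma_i)^4p_i^2=Cp_i^{8/5}\le p_{i+1}$.

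Fix a root and put $u_i\doteq\mu(\dist(Y,Z_i)\le\sigma_i)$. Suppose that $\sigma_{i+1}\le r_0$ and condition on $P=P(\sigma_{i+1})$. The pieces lying entirely within $\sigma_{i+1}$ of $Z_{i+1}$ have total mass at most $u_{i+1}$. Any other piece is within $\sigma_{i+1}$ of a grid point $z\notin Z_{i+1}$. The points of $Z_i$ within $\sigma_i$ of it lie in $\cB(z,6\sigma_{i+1})$, and so they are within $40\sigma_i$ of each other. By \eqref{eq:spread},
\[
  u_i\le u_{i+1}+41K^2p_i^{\alpha/10}.
\]
Let $I$ be the last index with $\sigma_I\le r_0$. Summing, $u_0\le u_I+Cp^{\alpha/10}$. Moreover $u_I=0$ for all roots unless $Z_I$ meets $\cB(x_0,4r_0)$. As $r_0<\sigma_{I+1}$, this has probability at most $Cp_I^{4/5}$. Finally, $r_0/\rho\le\prod_{i\le I}p_i^{-1/10}\le p_I^{-3/10}$, whence $p_I^{4/5}\le p^{1/2}\rho/r_0$.
\end{proof}

\subsection{Flat pieces}

\begin{lemma}[Flat pieces are rare]\label{lem:flat}
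There is $N$, depending only on the parameters of the assumptions, such that the following holds. Let $Nh_0\le\rho\le r_0\le h_\ell$ and $B(x_0,4r_0)\subset\Omega_0$. Outside an event of probability at most $C(\rho/r_0)^{\delta/4}$, every root contained in $\Sigma_\ell$ satisfies
\[
  \mu\big(P(\rho)\text{ is flat}\big)\le1/8 .
\]
\end{lemma}
\begin{proof}
We take $N\ge\max(4K,3/\varrho)$ and fix it at the end. No constant in this proof depends on $N$. Put $b\doteq\rho/N$ and let $j$ be the first level with $\varrho h_j\ge3b$. Then $1\le j\le\ell$ and $h_j\lesssim b$.

We call the points of $b\Z^2$ \emph{sites}. For a site $z$, let $X_z=1$ if $z\in\Omega_0$ and $\Sigma_j$ meets $B(z,\varrho h_j)$, and let $X_z=0$ otherwise. By \eqref{eq:position}, $\Pr(X_z=1)\le1-\theta$. For $t\ge1$, let $f$ be the conditional expectation of $X_z$ given the input within distance $tb$ of $z$, and let $X_z^t$ be the indicator of $\{f>1/2\}$. It is $tb$-local at $z$. Since $\min(f,1-f)\le2f(1-f)$, Assumption~\ref{ass:local} gives
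\begin{equation}\label{eq:truncation}
  \Pr(X_z\ne X_z^t)\le\Pr\big(X_z(\xi)\ne X_z(\xi^{z,tb})\big)\le Ct^{-1-\delta}.
\end{equation}

\emph{Step 1: flat pieces give digital segments.} Take two sites at distance at least $\rho/(2K)$. In each column of sites between them, theirs included, select a site nearest to the line through them. Use rows instead if the line is closer to vertical. We call the result a \emph{digital segment}. It has at least $N/(3K)$ sites.

Suppose that $P(\rho)\subset\Sigma_\ell$ is flat. Projecting on the axis of the strip shows that each point of its chord is within $b$ of it. Rounding the ends of the chord to sites gives a digital segment whose sites are all at distance less than $3b$ from $P(\rho)$. By \eqref{eq:nested}, $P(\rho)\subset\Sigma_j$. So $\cB(Y,5\rho)$ contains a digital segment on which $X=1$.

\emph{Step 2: nearby data rarely align.} Let $Z_*$ consist of those $y\in\rho\Z^2$ for which $\cB(y,6\rho)$ contains a digital segment with at most $N^{1-\delta/16}$ zeros of $X^N$. This event is $7\rho$-local at $y$.

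To bound its probability, put $t_0\doteq N^{1-\delta/32}$. By \eqref{eq:truncation}, the expected number of sites of $\cB(y,6\rho)$ with $X^{t_0}\ne X^N$ is at most $CN^2t_0^{-1-\delta}\le CN^{1-15\delta/16}$. The actual number thus exceeds $N^{1-\delta/16}$ with probability at most $CN^{-7\delta/8}$. If it does not and $y\in Z_*$, some digital segment has at most $2t_0$ zeros of $X^{t_0}$. Number its sites consecutively and divide them into residue classes modulo $\lceil3t_0\rceil$. One class contains no zero. The variables $X^{t_0}_z$ of a class are independent, and for large $N$ each equals $1$ with probability at most $1-\theta/2$. There are at most $CN^5$ choices of segment and class. Therefore
\[
  \Pr(y\in Z_*)\le p_N\doteq CN^{-7\delta/8}+CN^5(1-\theta/2)^{cN^{\delta/32}},
\]
and $p_N\to0$ as $N\to\infty$.

\emph{Step 3: distant data affect few sites.} Let $t$ range over $N,2N,4N,\dots,t_*$, where $t_*b\le r_0<2t_*b$. Define the sets of sites
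\[
  E_t\doteq\{X^t\ne X^{2t}\}\quad(t<t_*),\qquad E_{t_*}\doteq\{X^{t_*}\ne X\}.
\]
Their union contains $\{X^N\ne X\}$. Let $Z_t$ consist of those $y\in tb\Z^2$ for which $\cB(y,10tb)$ contains more than $t^{1-\delta/2}$ points of $E_t$. By \eqref{eq:truncation} and Markov's inequality, $\Pr(y\in Z_t)\le Ct^{-\delta/2}$. For $t<t_*$ this event is $12tb$-local at $y$.

Apply Lemma~\ref{lem:sparse} to $Z_*$ and to each $Z_t$ with $t<t_*$. Also discard the event that $Z_{t_*}$ meets $\cB(x_0,4r_0)$. The total discarded probability is at most
\[
  C\frac{\rho}{r_0}+C\sum_{t<t_*}\frac{t^{1-\delta/4}}{t_*}+Ct_*^{-\delta/2}\le C\Big(\frac{\rho}{r_0}\Big)^{\delta/4}.
\]
On the remaining event, every root and every $t$ satisfy
\begin{equation}\label{eq:small-mass}
  \mu\big(\dist(Y,Z_*)\le\rho\big)\le Cp_N^{\alpha/10},\qquad
  \mu\big(\dist(Y,Z_t)\le tb\big)\le Ct^{-\alpha\delta/20}.
\end{equation}

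\emph{Step 4: conclusion.} Let $H_t\doteq\#(E_t\cap\cB(Y,5\rho))$ and condition on $P=P(tb)$. Unless $P$ lies entirely within $tb$ of $Z_t$, it is within $tb$ of a grid point outside $Z_t$. At most $t^{1-\delta/2}$ points of $E_t$ are then within $5\rho$ of $P$. By \eqref{eq:spread} and $1-\alpha\le\delta/4$, the conditional mean of $H_t$ is at most
\[
  t^{1-\delta/2}K^2(5N/t)^\alpha\le5K^2Nt^{-\delta/4}.
\]
With \eqref{eq:small-mass}, this gives $\mu(H_t>Nt^{-\delta/8})\le Ct^{-\alpha\delta/20}$.

Suppose that $H_t\le Nt^{-\delta/8}$ for all $t$. For large $N$, the fields $X$ and $X^N$ then differ at no more than $CN^{1-\delta/8}\le N^{1-\delta/16}$ sites of $\cB(Y,5\rho)$. If $P(\rho)$ is also flat, Step~1 shows that a point of $\rho\Z^2$ nearest to $Y$ belongs to $Z_*$. Hence
\[
  \mu\big(P(\rho)\text{ is flat}\big)\le Cp_N^{\alpha/10}+CN^{-\alpha\delta/20},
\]
which is at most $1/8$ for large $N$.
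\end{proof}

\section{Roughness of local hierarchies}\label{sec:main}

We fix $N$ as in Lemma~\ref{lem:flat}, and then $Q$ and $\kappa$ as in Lemma~\ref{lem:growth}. A \emph{bend} is an arc of diameter at most $4Q^2Nh_0$ that lies in no strip of width $1$. Its length is at least $1$.

\begin{lemma}[Arcs in the skeleton]\label{lem:arcs}
There is $\eta\in(0,1/2)$ with the following property. Let $h\doteq h_\ell$, let $B(x,6h)\subset\Omega_0$ and let $\Pi$ be a plane. With probability at least $1-Ch^{-\eta}$, every arc in $\Sigma_\ell\cap\Pi\cap B(x,5h)$ of diameter $D\ge h^{1-\eta}$ contains at least $Dh^\eta$ non-overlapping bends.
\end{lemma}
\begin{proof}
Let $\kappa'\doteq\kappa/(4\log Q)$, $\eta\doteq\min(\delta/48,\kappa'/4)$ and $r_0\doteq h^{1-\eta}\ge h^{1/2}$. Let $m$ be the largest integer with $r_0Q^{-2m}\ge Nh_0$. Cover $\Pi\cap B(x,5h)$ by $Ch^{2\eta}$ discs of radius $r_0$ centred in it. In each disc, apply Lemma~\ref{lem:flat} with $\rho=r_0Q^{-i}$ for $m\le i\le2m$. The exceptional events have total probability at most
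\[
  Ch^{2\eta}Q^{-m\delta/4}\le Ch^{2\eta}r_0^{-\delta/8}\le Ch^{-\eta}.
\]
Outside them, Lemma~\ref{lem:growth} gives $cr_0^{1+\kappa'}$ non-overlapping bends in every piece of size $r_0$ in $\Sigma_\ell\cap\Pi\cap B(x,5h)$.

An arc of diameter $D\ge r_0$ contains at least $\lfloor D/r_0\rfloor$ non-overlapping pieces of size $r_0$. To find them, follow the arc between two points at distance $D$, and cut it whenever it first reaches distance $r_0$ from the previous cut. The number of bends is thus at least $cDr_0^{\kappa'}\ge Dh^\eta$.
\end{proof}

\begin{theorem}[Local hierarchies are rough]\label{th:main}
Let $d\ge2$ and let Assumptions~\ref{ass:mesh} and \ref{ass:local} hold with $s>1$. There are $\gamma\in(0,1)$ and $C$, depending only on $d$ and the parameters of these assumptions, such that, whenever $B(x,6h_\ell)\subset\Omega_0$,
\begin{equation}\label{eq:main}
  \sum_{\substack{T\in\T_\ell,\ T\cap B(x,h_\ell)\ne\emptyset\\ \Lambda(T)\le h_\ell^\gamma}}|T|\ \le\ h_\ell^{d-\gamma}
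\end{equation}
with probability at least $1-Ch_\ell^{-\gamma}$. On this event, every cell that meets $B(x,h_\ell)$ and has volume greater than $h_\ell^{d-\gamma}$ satisfies $\Lambda(T)>h_\ell^\gamma\ge q_0^{\gamma\ell}$.
\end{theorem}
\begin{proof}
Write $h=h_\ell$ and slice $\R^d$ by the planes $\R^2\times\{y\}$, $y\in\R^{d-2}$. For $d=2$ there is a single plane. Call a plane \emph{bad} if the exceptional event of Lemma~\ref{lem:arcs} occurs in it. Let $E$ be the part of $B(x,2h)$ covered by bad planes. By Fubini's theorem, the expectation of $|E|$ is at most $Ch^{d-\eta}$.

Let $T$ meet $B(x,h)$, so that $T\subset B(x,2h)$. Almost every plane meets $\partial T$ in finitely many segments. Let $\Pi$ be such a plane that is not bad, and let $V$ be a component of $T\cap\Pi$, of diameter $D\le h$. The outer boundary of $V$ lies in $\partial T$ and contains an arc of diameter $D$. Its length is at least $Dh^\eta$ if $D\ge h^{1-\eta}$, and at least $D$ otherwise. In both cases it is at least $h^{\eta-1}D^2\ge h^{\eta-1}|V|$.

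Almost every point of $\partial T\cap\Pi$ borders at most two components. Summing over $V$ and integrating over the planes, the coarea formula gives
\[
  |\partial T|\ge\tfrac12h^{\eta-1}|T\setminus E| .
\]
A cell with $\Lambda(T)\le h^\eta/4$ therefore has at least half of its volume in $E$. Such cells have total volume at most $2|E|$, and Markov's inequality gives \eqref{eq:main} with $\gamma\doteq\eta/2$.
\end{proof}

\begin{corollary}[No local star-shaped hierarchy]\label{cor:star}
Consider an equivariant algorithm with $L=\infty$ that satisfies \eqref{eq:sizes}, and Assumption~\ref{ass:local} on $\R^d$ with $s>1$. There is no $\varrho'>0$ such that, almost surely, every cell of every $\T_\ell$ is star-shaped with respect to a ball of radius $\varrho'h_\ell$.
\end{corollary}
\begin{proof}
Suppose that there is. A fixed fraction $\theta$ of each cell is then at distance at least $\varrho'h_\ell/2$ from $\Sigma_\ell$. By equivariance, the mean of $\Pr(\dist(y,\Sigma_\ell)\ge\varrho'h_\ell/2)$ over $y\in x+[0,1]^d$ is at least $\theta$. This gives \eqref{eq:position} with $\varrho=\varrho'/4$ as soon as $\varrho'h_\ell\ge4\sqrt d$. After finitely many levels are discarded, Theorem~\ref{th:main} applies. It contradicts $\Lambda(T)\le d/\varrho'$.
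\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}

We first build, on each scale, a very local tiling by boxes. These tilings are not nested. We then make them nested from the top down, altering each only near the interfaces of the next coarser level.

\subsection{Local tilings by boxes}

Let $q$ be a large multiple of $4$, on which the constants of this section may depend. Set
\[
  J\doteq4\cdot25^d,\qquad w_j\doteq q^j,\qquad W_j\doteq Jw_j,\qquad h_j\doteq7\sqrt d\,W_j .
\]
The input $\xi_z=(\xi_z^j)_{j\ge1}$ consists of independent uniform labels. In the next two paragraphs, distances are in the maximum norm.

Let $\Net_0\doteq\Z^d$. To obtain $\Net_j$, inspect the points of $\Net_{j-1}$ in increasing order of $\xi^j$, and keep a point if no point already kept is at distance less than $W_j$. Thus $\Net_j$ is $W_j$-separated, and each point of $\R^d$ is at distance less than $2W_j$ from it. When $z$ is kept, give it a box $U_z$ whose faces are at integer distances in $[2W_j,3W_j]$ from $z$. For each face, take the smallest distance that puts its hyperplane at least $w_j$ away from all parallel faces of earlier boxes $U_{z'}$ with $z'$ within $12W_j$ of $z$. This is possible, as there are at most $25^d$ such $z'$ and each forbids at most $4w_j$ values. This device of separating parallel faces comes from Gao and Jackson \cite{GJ}; see also \cite{HSW}.

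Cut $U_z$ along the face hyperplanes of the earlier boxes that meet it, and retain the parts not covered by an earlier box. The points $z'$ involved are within $12W_j$ of each other. The retained parts therefore form a tiling $\D_j$ of $\R^d$ by open boxes with integer corners and sides in $[w_j,6W_j]$.

\begin{lemma}[Locality of the tilings]\label{lem:tilings}
The construction is almost surely well defined. For $t\ge1$, with probability at least $1-Ce^{-t}$, the inputs $\xi$ and $\xi^{x,tW_j}$ give the same $\Net_i$ and $\D_i$ in $B(x,tW_j/2)$ for all $1\le i\le j$.
\end{lemma}
\begin{proof}
A \emph{chain} of level $i$ is a sequence in $\Net_{i-1}$ with decreasing labels $\xi^i$ and with steps at most $12W_i$ in the maximum norm. The labels $\xi^i$ are independent of $\Net_{i-1}$. Hence the expected number of chains of $n$ points starting in $B(x,tW_j)$ is at most $(tq^{j-i})^dC^n/n!$. In particular there is no infinite chain, and the rules define the sets uniquely.

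Let $n_i\doteq\lfloor ct2^{j-i}\rfloor$, where $c=c(d)$ is small and $t$ may be assumed large. Summing over $i$, with probability at least $1-Ce^{-t}$ there is no such chain of $n_i$ points on any level $i\le j$.

Suppose that the two inputs, and the two sets $\Net_{i-1}$, agree in a ball. If the decisions of level $i$ differ at a point well inside it, they also differ at a point within $12W_i$ that has a smaller label. Repeating this produces a chain. So $\Net_i$ and $\D_i$ agree in the concentric ball whose radius is smaller by $C(d)n_iW_i$. The total loss of radius is at most $2C(d)ctW_j\le tW_j/2$.
\end{proof}

\subsection{Nesting}

\begin{theorem}[Regular hierarchies below the threshold]\label{th:sharp}
Let $d\ge2$ and $0<s<1$. There is an equivariant algorithm, with $\T_0$ the unit Cartesian mesh and $L=\infty$, that satisfies Assumptions~\ref{ass:mesh} and \ref{ass:local} on $\R^d$ with this $s$. Every cell of $\T_\ell$ is a box with sides between $c_dh_\ell$ and $h_\ell$, where $c_d>0$ depends only on $d$.
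\end{theorem}
\begin{proof}
Fix $s'\in(s,1)$ and take $q$ so large that $28dJ/q\le q^{-s'}\le1/2$.

\emph{Step 1: refinement.} Let $j\ge1$ and let $T=\prod_\nu(a_\nu,b_\nu)$ have integer corners and sides at least $w_{j+1}$. Let $\phi_T$ be the nearest-point projection of $T$ onto $\prod_\nu[a_\nu+w_j+\frac12,\,b_\nu-w_j-\frac12]$. We refine $T$ into the nonempty sets $\phi_T^{-1}(U)$, $U\in\D_j$. Since $\phi_T$ acts monotonically on each coordinate, these are boxes with integer corners and sides in $[w_j,7W_j]$, and they tile $T$. A point farther than $7W_j$ from $\partial T$ keeps its box of $\D_j$.

Define $\T_i^i\doteq\D_i$ and, for $1\le j<i$, let $\T_j^i$ be the refinement of $\T_{j+1}^i$.

\emph{Step 2: the starting level is forgotten.} Fix $i$. Let $p_j$ be the probability that the centre of a given unit cube lies in different boxes of $\T_j^i$ and $\T_j^{i+1}$. When this happens for $j<i$, its two boxes on level $j+1$ differ, and it is within $7W_j$ of the boundary of one of them.

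In each of the two meshes of level $j+1$, the boxes absent from the other mesh cover an expected fraction $p_{j+1}$ of space. At most a fraction $14dJ/q$ of the centres in any box are within $7W_j$ of its boundary. Averaging over a large cube and using equivariance, we get $p_j\le(28dJ/q)p_{j+1}$. Hence
\[
  p_j\le q^{-s'(i-j)} .
\]
By the Borel--Cantelli lemma, $\T_j^i$ stabilises locally as $i\to\infty$. The limits $\T_j$ form a nested equivariant hierarchy of boxes with sides in $[w_j,7W_j]$. Each box meeting $B(x,h_j)$ contains one of a bounded number of fixed centres. So $\T_j$ and $\T_j^i$ differ in this ball with probability at most $Cq^{-s'(i-j)}$.

\emph{Step 3: the assumptions.} Condition \eqref{eq:sizes} is clear. In each box, a fraction at least $2^{-d}$ of the unit cubes are at distance at least $w_j/4$ from the boundary. With equivariance this gives \eqref{eq:position}.

Given a large $t$, choose $i$ with $q^{i-j}\le t^{s/s'}<q^{i-j+1}$. The mesh $\T_j^i$ in $B(x,h_j)$ is determined by $\D_j,\dots,\D_i$ in $B(x,3h_i)$, and $th_j\ge t^{1-s/s'}W_i$. By Step~2 and Lemma~\ref{lem:tilings}, the left-hand side of \eqref{eq:local} on level $j$ is at most
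\[
  Cq^{-s'(i-j)}+C\exp(-t^{1-s/s'})\le Ct^{-s}. \qedhere
\]
\end{proof}

\begin{remark}[The bottom-up counterpart]\label{rem:bottom-up}
The same sets $\Net_j$ give a conventional aggregation rule, starting from the unit cubes. For $z\in\Net_j$, remove from its Voronoi cell a boundary layer of width $h_{j-1}$. Let the core of $z$ consist of the cells of $\T_{j-1}$ that meet the remaining convex set. Attach every other cell to the nearest core in the face-adjacency graph, breaking ties by $\xi^j_z$.

For large $q$, the cells of $\T_j$ are connected, contain a ball of radius $w_j/2$ and have diameter at most $h_j$. Indeed, if this holds on level $j-1$, each cell is within $C(d)$ steps of a core, so the new diameters are at most $4\sqrt d\,W_j+2C(d)h_{j-1}\le h_j$. Assumption~\ref{ass:mesh} follows as in Corollary~\ref{cor:star}, and Lemma~\ref{lem:tilings} gives Assumption~\ref{ass:local} for every $s$. Each agglomerate is thus within $O(h_j/q)$ of a convex set, and yet Theorem~\ref{th:main} applies.
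\end{remark}

\section{Consequences for multigrid}\label{sec:solvers}

From here on, $\Omega$ is bounded and $L$ is finite. The constants may also depend on the polynomial degree $k$ and on a parameter $N_0\ge1$. The hypotheses involving $N_0$ are required almost surely.

\subsection{The discontinuous Galerkin V-cycle}

Let $V_\ell\doteq\Pk{k}(\T_\ell)$ with $k\ge1$, and let $\pi_\ell$ be the $L^2$-projector onto it. Let $A_\ell$ be a symmetric positive definite operator on $V_\ell$ for the $L^2$ product. We assume that
\begin{equation}\label{eq:dg}
  (A_\ell1_T,1_T)\ge\frac{|\partial T|}{N_0h_\ell},\qquad
  \|v-\pi_0v\|^2+(A_0\pi_0v,\pi_0v)\le N_0\|\nabla v\|^2,
\end{equation}
for all $T\in\T_\ell$ and all $v\in H^1_0(\Omega)$. For interior penalty discretisations of the Dirichlet Laplacian, the first bound only asks for a penalty $\gtrsim h_\ell^{-1}$, and the second holds on a shape-regular fine mesh.

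Let $\lambda_{\max}(A_\ell)\le\lambda_\ell\le N_0\lambda_{\max}(A_\ell)$ and $S_\ell\doteq I-A_\ell/\lambda_\ell$. The symmetric V-cycle with $m$ Richardson steps is
\begin{equation}\label{eq:vcycle}
  B_L\doteq A_L^{-1},\qquad B_\ell\doteq(I-S_\ell^{2m})A_\ell^{-1}+S_\ell^mB_{\ell+1}\pi_{\ell+1}S_\ell^m .
\end{equation}
Cycles of this type are analysed on regular polytopal hierarchies in \cite{AP}.

\begin{theorem}[Lower bound for DG]\label{th:dg}
Let Assumptions~\ref{ass:mesh} and \ref{ass:local} hold with $s>1$, together with \eqref{eq:dg}. Let $\Omega$ be a cube, let $\Omega_0$ contain a ball of radius $6h_L$, and let $\#\T_L\le N_0|\Omega|h_L^{-d}$. With probability at least $1-Ch_L^{-\gamma/2}$,
\[
  \frac{\lambda_{\max}(B_0A_0)}{\lambda_{\min}(B_0A_0)}\gtrsim\frac{h_L^\gamma}{m}\qquad\forall m\ge1,
\]
where $\gamma$ is the exponent of Theorem~\ref{th:main}.
\end{theorem}
\begin{proof}
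By \eqref{eq:dg}, $\lambda_\ell\gtrsim h_\ell^{-2}\max_{T\in\T_\ell}\Lambda(T)$. The maximum is always at least $d$. With the stated probability, Theorem~\ref{th:main} shows that it exceeds $h_\ell^\gamma$ on every level with $h_\ell\ge h_L^{1/2}$.

The operators $S_\ell$ and $\pi_\ell$ are $L^2$-contractions, and the first term of $B_\ell$ in \eqref{eq:vcycle} has norm at most $2m/\lambda_\ell$. Unrolling the recursion gives $B_0=B'+B''$, with
\[
  \operatorname{rank}B''\le\dim V_L,\qquad\|B'\|\le2m\sum_{\ell<L}\lambda_\ell^{-1}\lesssim m(h_L+h_L^{2-\gamma})\lesssim mh_L^{2-\gamma}.
\]
The Dirichlet Laplacian on the cube has $\dim V_L+1$ eigenvalues $\lesssim h_L^{-2}$. By \eqref{eq:dg} and the min--max principle, so has $A_0$. The span of the corresponding eigenvectors contains some $f\ne0$ with $B''f=0$. For this $f$,
\[
  (B_0f,f)\lesssim mh_L^{2-\gamma}\|f\|^2\lesssim mh_L^{-\gamma}(A_0^{-1}f,f).
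\]
So $\lambda_{\min}(B_0A_0)\lesssim mh_L^{-\gamma}$. Finally, $B_0\ge(I-S_0^{2m})A_0^{-1}$ gives $\lambda_{\max}(B_0A_0)\ge1/N_0$.
\end{proof}

\subsection{The hybrid high-order cycle}

Let $d=2$ and $k\ge0$. We recall the discretisation of \cite{BM} on level $\ell$. An interior face is a set $F=\overline T\cap\overline{T'}$ of positive length, with unit normal $n_F$ pointing from $T$ to $T'$. Its unknowns lie in $\R+\nabla\Pk{k+1}\cdot n_F$, and $M_\ell$ is the product of these spaces. Boundary faces carry the same type of space, with the value zero. For $u\in\Pk{k+1}(T)$ and $\lambda\in M_\ell$, the reconstructed gradient $\nabla R_T(u,\lambda)\in\nabla\Pk{k+1}(T)$ solves
\begin{equation}\label{eq:rec}
  (\nabla R_T(u,\lambda),\nabla w)_T=-(u,\Delta w)_T+(\lambda,\nabla w\cdot n_T)_{\partial T}\qquad\forall w\in\Pk{k+1}.
\end{equation}
With $h_T\doteq\diam T$ and $\pi_{\partial T}$ the $L^2$-projector onto the face spaces, the condensed form is
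\begin{equation}\label{eq:condensed}
  a_\ell(\lambda,\lambda)\doteq\sum_{T\in\T_\ell}\min_{u\in\Pk{k+1}(T)}\Big(\|\nabla R_T(u,\lambda)\|_T^2+h_T^{-1}\|\lambda-\pi_{\partial T}u\|_{\partial T}^2\Big).
\end{equation}

The face-star smoother is block Jacobi with one block per face and damping $\omega>0$. Let $S$ be its error operator. A cycle with $m$ pre- and post-smoothing steps has the error operator
\begin{equation}\label{eq:error}
  \mathcal E=S^m(I-\mathcal C)S^m ,
\end{equation}
where the coarse correction $\mathcal C$ has rank at most $\dim M_{\ell+1}$. This covers every prolongation and every linear coarse solver, the exact one included.

We first show that all polynomial normal traces on a long arc are large.

\begin{lemma}[Normal traces]\label{lem:traces}
Let Assumptions~\ref{ass:mesh} and \ref{ass:local} hold with $s>1$, and let $\Sigma_0$ have length at most $N_0$ in each unit disc. There is $\eta'>0$ such that the following holds. Let $h\doteq h_\ell$, $B(x,6h)\subset\Omega_0$, $B\doteq B(x,5h)$ and $\epsilon>0$. With probability at least $1-C_\epsilon h^{-\eta'}$, every arc $\Gamma\subset\Sigma_\ell\cap B$ of diameter at least $\epsilon h$ satisfies
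\begin{equation}\label{eq:traces}
  \|g\|_B^2\lesssim h^{1-\eta/2}\|g\cdot n\|_\Gamma^2\qquad\forall g\in(\Pk{k})^2 ,
\end{equation}
where $\eta$ is the exponent of Lemma~\ref{lem:arcs}.
\end{lemma}
\begin{proof}
Let $\beta\doteq16/\delta$, $\tau_0\doteq h^{-\eta/6}$ and $\tau_i\doteq\tau_{i-1}^{1/(2\beta)}$. For $1\le i\le k$, apply Lemma~\ref{lem:flat} with $r_0=\tau_ih$ and $\rho=\tau_i^\beta h=\tau_{i-1}^{1/2}h$, in each of $C\tau_i^{-2}$ discs covering $B$. The exceptional probability is at most $C\tau_i^{-2+(\beta-1)\delta/4}\le C\tau_i$, a negative power of $h$. We discard these events and that of Lemma~\ref{lem:arcs}.

Normalise $\sup_B|g|=1$. We claim that $|g|>\tau_0$ somewhere on $\Gamma$. Suppose not, and for this paragraph divide all lengths by $h$, so that the derivatives of $g$ are bounded. We prove by induction that $|D^ig|\lesssim\tau_i$ on $\Gamma$. Let $f$ be a component of $D^{i-1}g$ and let $y\in\Gamma$. A piece of $\Gamma$ of size $\tau_i$ starts at $y$, for one of the two orientations. It contains a subarc of diameter at most $4\tau_{i-1}^{1/2}$ that lies in no strip of width $\tau_{i-1}^{1/2}/N$. Taylor's formula at a point $y'$ of this subarc gives $|\nabla f(y')|\,\tau_{i-1}^{1/2}/N\lesssim\tau_{i-1}$. Hence $|\nabla f(y)|\lesssim\tau_{i-1}^{1/2}+\tau_i\lesssim\tau_i$. All derivatives of $g$ at $y$ are thus $O(\tau_k)$, which contradicts the normalisation for large $h$.

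By the claim, $|g|\ge\tau_0/2$ on a subarc of diameter $c\tau_0h\ge h^{1-\eta}$. This subarc contains $c\tau_0h^{1+\eta}$ non-overlapping bends. A bend $P$ has length $\lesssim1$, and $\int_P|e\cdot n|\ge|e|$ for every constant vector $e$. Since $g$ varies by $O(1/h)$ on $P$, we obtain $\|g\cdot n\|_P^2\gtrsim\tau_0^2$. Summing, $\|g\cdot n\|_\Gamma^2\gtrsim\tau_0^3h^{1+\eta}=h^{1+\eta/2}$, while $\|g\|_B^2\lesssim h^2$.
\end{proof}

\begin{theorem}[Lower bound for HHO]\label{th:hho}
Let $d=2$ and let Assumptions~\ref{ass:mesh} and \ref{ass:local} hold with $s>1$. Suppose that $\Sigma_0$ has length at most $N_0$ in each unit disc, and that each disc of radius $h_\ell$ in $\Omega_0$ meets at most $N_0$ components of positive length of the faces of $\T_\ell$. Let $\Omega_0$ contain $n\ge1$ disjoint discs of radius $6h_\ell$.

There is $\gamma'>0$ such that, with probability at least $1-Ch_\ell^{-\gamma'}$, every operator \eqref{eq:error} with face-star smoothing and $\operatorname{rank}\mathcal C<(k+1)n$ satisfies
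\[
  \sup_{\lambda\in M_\ell\setminus\{0\}}\frac{a_\ell(\mathcal E\lambda,\lambda)}{a_\ell(\lambda,\lambda)}\ge1-Cm\omega h_\ell^{-\gamma'} .
\]
\end{theorem}
\begin{proof}
Write $h=h_\ell$ and take $\epsilon=c/N_0$, with $c$ a small absolute constant. By Markov's inequality, with probability at least $1-Ch^{-\eta'}$ the conclusion of Lemma~\ref{lem:traces} holds in at least $n/2$ of the discs. Let $B(x,6h)$ be one of these and put $B=B(x,5h)$.

\emph{Step 1: a cycle of long faces.} At most $CN_0$ face components of positive length meet $B(x,3h)$. Some circle centred at $x$, with radius in $(2h,3h)$, therefore avoids those of diameter less than $\epsilon h$. We may also require that it avoid all vertices and cross the skeleton transversally. Each face it crosses then satisfies \eqref{eq:traces}, and the cells it visits lie in $B$.

Let $c_F$ be the net number of crossings of $F$ in the direction $n_F$. The circle leaves each cell as often as it enters it, so
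\begin{equation}\label{eq:cycle}
  \sum_{F\subset\partial T}c_F\,n_F\cdot n_T=0\qquad\forall T\in\T_\ell .
\end{equation}
Not all $c_F$ vanish. To see this, choose a branch of the polar angle about $x$ on the closed convex hull of each visited cell. On a crossed face, the two branches differ by a constant $j_F$. Going once around the circle gives $\sum_Fc_Fj_F=\pm2\pi$.

\emph{Step 2: functions of low energy.} Let $v\in\Pk{k+1}$ be harmonic. For each $F$ with $c_F\ne0$, let $w_F\in\Pk{k+1}$ solve
\[
  (\nabla w_F\cdot n_F,\nabla w\cdot n_F)_F=(\nabla v,\nabla w)_B\qquad\forall w\in\Pk{k+1}.
\]
By \eqref{eq:traces}, $w_F$ exists and $\|\nabla w_F\cdot n_F\|_F^2\lesssim h^{1-\eta/2}\|\nabla v\|_B^2$. Let $\lambda_F\in M_\ell$ equal $c_F\nabla w_F\cdot n_F$ on $F$ and zero elsewhere, and set $\lambda\doteq\sum_F\lambda_F$.

By \eqref{eq:rec} and \eqref{eq:cycle}, $\nabla R_T(0,\lambda)=0$ in every cell. The cells involved have $h_T\ge\epsilon h$. Taking $u=0$ in \eqref{eq:condensed}, we get
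\[
  a_\ell(\lambda,\lambda)\lesssim h^{-\eta/2}\|\nabla v\|_B^2\sum_Fc_F^2 .
\]
Now test \eqref{eq:rec} with $v$ in a cell adjacent to $F$. Since $\Delta v=0$, we have $(\nabla R_T(u,\lambda_F),\nabla v)_T=\pm c_F\|\nabla v\|_B^2$ for every $u$. Hence $a_\ell(\lambda_F,\lambda_F)\ge c_F^2\|\nabla v\|_B^2$, and
\begin{equation}\label{eq:low}
  a_\ell(\lambda,\lambda)\lesssim h^{-\eta/2}\sum_Fa_\ell(\lambda_F,\lambda_F).
\end{equation}

\emph{Step 3: counting.} The linear map $\nabla v\mapsto\lambda$ is injective, so each disc gives a space of dimension $2k+2$. Different discs involve different cells. Thus \eqref{eq:low} holds on a space of dimension at least $(k+1)n$.

The sum in \eqref{eq:low} is the block-diagonal part of $a_\ell$. By the min--max principle, the $a_\ell$-self-adjoint operator $I-S$ has at least $(k+1)n$ eigenvalues bounded by $C\omega h^{-\eta/2}$. The span of their eigenvectors contains some $\lambda\ne0$ with $\mathcal CS^m\lambda=0$. Using $(1-y)^{2m}\ge1-2my$,
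\[
  a_\ell(\mathcal E\lambda,\lambda)=a_\ell(S^{2m}\lambda,\lambda)\ge(1-Cm\omega h^{-\eta/2})\,a_\ell(\lambda,\lambda).
\]
Take $\gamma'\doteq\min(\eta',\eta/2)$.
\end{proof}

\begin{remark}[The rank condition]\label{rem:rank}
Let $\Omega_0$ and $\Omega$ be squares of comparable size, and let $\T_{\ell+1}$ have $O(|\Omega|h_{\ell+1}^{-2})$ faces. One can take $n$ of order $|\Omega|h_\ell^{-2}$. The condition $\dim M_{\ell+1}<(k+1)n$ then holds once the coarsening ratio exceeds a constant independent of $\ell$.

For large $q$, the hierarchy of Remark~\ref{rem:bottom-up}, cut to a square, meets all the hypotheses. Its faces have boundedly many components, because two connected cells whose face has $\nu$ components of positive length enclose at least $\nu-1$ other cells. On this hierarchy, no fixed $m$ gives a uniform contraction. In contrast, the hierarchy of Theorem~\ref{th:sharp}, restricted to one of its boxes, meets the mesh assumptions of \cite{BM}. By the convergence theorem of that paper, the same solver contracts uniformly on it for small $\omega$ and sufficiently large fixed $m$.
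\end{remark}

\section{Conclusion}

For independent random input and interfaces without a preferred position, a nested hierarchy cannot be both shape regular and local of order $s>1$, while every order $s<1$ is attainable. Improving a bottom-up rule, or enlarging the fixed number of neighbouring cells that it inspects, cannot remove the exponential growth of the roughness. An algorithm that is to meet the usual multigrid hypotheses must either anchor its interfaces in space or coordinate them over long distances, as top-down algorithms do.

The results leave several matters undecided. They do not cover the endpoint $s=1$, and they give no realistic value for $\gamma$. We have not determined the order of locality of METIS or of the complete-linkage clustering used in \cite{BM}. Finally, Theorem~\ref{th:hho} concerns face-star smoothing for the problem posed on an agglomerated level. It makes no claim about vertex-star smoothers, nor about the contraction number on the finest level.

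\end{document}
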